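\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Can one sign flip explain the cost of\\ learning bosonic Gaussian states?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ (arXiv:2603.18136) proved that learning an $n$-mode bosonic Gaussian state to trace distance $\eps$ takes $\Omega(n^3/\eps^2)$ copies when the measurements are Gaussian, or more generally have non-negative Wigner functions. This holds even for passive states of bounded energy. Their proof applies Fano's inequality to a packing of $2^{\Omega(n^2)}$ subspaces, which comes from concentration of measure. We give a short, self-contained proof with no packing, no concentration estimate and no mutual information. We index the states by Gram matrices of sign matrices. The triangle inequality for real numbers then shows that every learner must distinguish two states whose labels differ in a single sign, and Pinsker's inequality finishes the proof. The same lemma gives the $\Omega(n^2/\eps^2)$ bound for arbitrary measurements, for both pure and passive states, and the $\Omega(\bar E^2n^3/\eps^2)$ bound for heterodyne detection.
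\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian states describe thermal, coherent and squeezed light, and Gaussian measurements such as homodyne and heterodyne detection are the usual way to observe them~\cite{WPG12}. In \emph{Gaussian state tomography}, a learner measures $N$ copies of an unknown $n$-mode Gaussian state. It must return an estimate within trace distance $\eps$ with probability at least $2/3$. Gaussian measurements can do this with $O(n^3/\eps^2)$ copies, plus a term that grows very slowly with the energy~\cite{BMEM25}. Unrestricted measurements need only $O(n^2/\eps^2)$ copies~\cite{CFG26}.

The main theorem of Chen, Mele, Fanizza, Li, Mann, Huang, Chen and Preskill~\cite[Theorem~2]{CMF26} says that this gap is real: Gaussian measurements need $\Omega(n^3/\eps^2)$ copies. Its proof imports from~\cite{ABH20} a family of $2^{\Omega(n^2)}$ pairwise distant subspaces of $\mathbb R^n$. It encodes these in states and compares two bounds on a mutual information. This paper asks:
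\begin{center}
\emph{(1) Can the cubic lower bound be proved without a packing or any concentration of measure?\\
(2) Does one elementary argument cover the other classes of measurements too?}
\end{center}
The answer to both is yes (see also Table~\ref{tab:summary}).
\begin{enumerate}
\item We prove the $\Omega(n^3/\eps^2)$ bound at full strength (Theorem~\ref{th:classical}). It covers collective measurements with non-negative Wigner functions, passive states of bounded energy, and every $n\ge1$. The complete proof is in Secs.~\ref{sec:pre}--\ref{sec:classical}. Beyond the definitions and basic rules of phase space, it uses only Gaussian integrals and Pinsker's inequality.
\item The new step is Lemma~\ref{le:flip}. It says that a procedure that finds a large subspace nearly orthogonal to the columns of a sign matrix must be sensitive to a single entry of that matrix. Its proof is a few lines long, and it replaces both the packing lemma and the information-theoretic argument.
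\item The same lemma gives the remaining multimode lower bounds of~\cite{CMF26} (Theorems~\ref{th:any} and~\ref{th:het}), without Holevo's theorem or any entropy estimate. For pure states it avoids the logarithmic loss in~\cite{CMF26}, and so recovers the sharp rate already known from~\cite{CFG26}.
\end{enumerate}
We do not revisit the upper bounds of~\cite{CMF26} or its one-mode result on adaptivity.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
States & Measurements & Lower bound & Here & In~\cite{CMF26}\\
\midrule
Passive & Classical (including Gaussian) & $\Omega(n^3/\eps^2)$ & Thm.~\ref{th:classical} & Thm.~2\\
Pure & Any & $\Omega(n^2/\eps^2)$ & Thm.~\ref{th:any} & Thm.~3 (up to a log)\\
Passive & Any & $\Omega(n^2/\eps^2)$ & Thm.~\ref{th:any} & Thm.~6\\
$\|\Sigma\|_\op\le\bar E$ & Heterodyne & $\Omega(\bar E^2n^3/\eps^2)$ & Thm.~\ref{th:het} & Thm.~4\\
\bottomrule
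\end{tabular}
\caption{Trace-distance lower bounds obtained from Lemma~\ref{le:flip}. The first row is the main theorem.}
\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:pre}

We order the quadratures as $(\hat x_1,\dots,\hat x_n,\hat p_1,\dots,\hat p_n)$, and the vacuum has covariance matrix $\frac12I_{2n}$. Wigner functions on $m$ modes are normalized so that $\Tr(\rho M)=(2\pi)^m\int W_\rho W_M$. In particular $W_I=(2\pi)^{-m}$. All our hard instances are zero-mean Gaussian states, meaning $W_\rho=\cN(0,\Sigma)$. A real orthogonal $n\times n$ matrix $O$ defines a passive Gaussian unitary, which acts on phase space as $O\oplus O$. A state is \emph{passive} if a passive unitary takes it to a product of thermal states. By diagonalizing $X$, we see that $(\frac12I+X)\oplus(\frac12I+X)$ is the covariance matrix of a passive state for every real $X\succeq0$.

A POVM on the $N$ copies is \emph{classical} if all its elements have non-negative Wigner functions. Gaussian measurements are classical. One example is heterodyne detection, which returns a sample of $\cN(0,\Sigma+\frac12I)$ for each copy. We write $\Dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\TV$ for total variation distance. Projections are orthogonal and logarithms are natural. We need three standard facts, each with a short derivation.

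\paragraph{Classical measurements see only Wigner samples~\cite{ME12}.}
For a classical POVM $\{M_y\}$, the function $\kappa(y|r)=(2\pi)^{nN}W_{M_y}(r)$ is non-negative and has total mass $1$ in $y$. Since $\Tr(M_y\rho^{\otimes N})=\int\kappa(y|r)W_\rho^{\otimes N}(r)\,dr$, the outcome is a randomized function of $N$ samples from $W_\rho$. So for Gaussian states $\rho,\sigma$, the outcome distributions $P_\rho,P_\sigma$ satisfy
\begin{equation}\label{eq:sim}
\TV(P_\rho,P_\sigma)\le\TV\big(W_\rho^{\otimes N},W_\sigma^{\otimes N}\big).
\end{equation}
This includes adaptive Gaussian protocols with Gaussian ancillas, because each of their steps acts on phase space as a Markov kernel.

\paragraph{Vacuum probabilities.}
Let $Q$ be a rank-$m$ projection on $\mathbb R^n$. The \emph{vacuum test on $Q$} passively rotates the range of $Q$ onto the first $m$ modes and checks whether these modes are empty. An $m$-mode state with covariance matrix $V$ has vacuum probability $(2\pi)^m\int\cN(0,V)\,\cN(0,\frac12I)=\det(V+\frac12I)^{-1/2}$. Hence a state with covariance matrix $(\frac12I+X)\oplus(\frac12I+Y)$ passes the test with probability
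\begin{equation}\label{eq:vac}
\det(I+QXQ)^{-1/2}\det(I+QYQ)^{-1/2}.
\end{equation}
We will combine this with $\det(I+A)\ge1+\Tr A$ for $A\succeq0$.

\paragraph{Nearby Gaussians are hard to distinguish.}
Let $g=\cN(0,C)$ and $g'=\cN(0,C')$, where $C,C'\succeq cI$ and $c>0$. Put $\Delta=C-C'$. Then
\begin{equation}\label{eq:kl}
\KL(g\|g')+\KL(g'\|g)=\tfrac12\Tr\big[\Delta(C'^{-1}-C^{-1})\big]=\tfrac12\Tr\big[\Delta C'^{-1}\Delta C^{-1}\big]\le\frac{\|\Delta\|_\F^2}{2c^2}.
\end{equation}
Pinsker's inequality $2\TV^2\le\KL$, applied in both directions to $M$ independent samples, gives
\begin{equation}\label{eq:pinsker}
\TV\big(g^{\otimes M},g'^{\otimes M}\big)^2\le\frac{M\|\Delta\|_\F^2}{8c^2}.
\end{equation}

\section{Results}\label{sec:results}

\subsection{Warm-up: One sign must be visible}\label{sec:flip}

Let $n\ge2$ and $k=\lfloor n/2\rfloor$. To each \emph{sign matrix} $S\in\{\pm1\}^{n\times k}$ we associate
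\[
R_S=\frac{SS^T}{nk},\qquad\text{so that}\qquad R_S\succeq0,\quad\Tr R_S=1.
\]
Two sign matrices are \emph{neighbors} if they differ in exactly one entry. Flipping one sign changes $2(n-1)$ entries of $SS^T$, each by $\pm2$. Since $k\ge(n-1)/2$ and $k\ge n/3$, neighbors satisfy
\begin{equation}\label{eq:neighbors}
\|R_S-R_{S'}\|_\F^2=\frac{8(n-1)}{n^2k^2}\le\frac{48}{n^3}.
\end{equation}
This is where the factor $n^3$ comes from.

\begin{lemma}[One sign must be visible]\label{le:flip}
For each sign matrix $S$, let $p_S$ be a probability distribution on a finite set of projections on $\mathbb R^n$ of rank at least $n/2$. Let $\tau$ be the maximum of $\TV(p_S,p_{S'})$ over neighbors $S,S'$. Draw $S$ uniformly, and then draw $Q$ from $p_S$. Then
\[
\E\sqrt{\Tr(QR_S)}\ge\tfrac12-\tau.
\]
In particular, if $\Tr(QR_S)\le1/64$ with probability at least $0.65$, then $\tau\ge1/15$.
\end{lemma}

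\begin{proof}
Fix a position $(i,j)$, and let $S'$ be $S$ with that entry flipped. The numbers $(QS)_{ij}$ and $(QS')_{ij}$ differ by $\pm2Q_{ii}$, so
\begin{equation}\label{eq:triangle}
|(QS)_{ij}|+|(QS')_{ij}|\ge2Q_{ii}.
\end{equation}
The weight $w_S(Q)=\min\{p_S(Q),p_{S'}(Q)\}$ does not change when $S$ and $S'$ are exchanged. Therefore
\[
\E|(QS)_{ij}|
\ \ge\ \E_S\sum_Qw_S(Q)\,|(QS)_{ij}|
\ \overset{\text{(i)}}{\ge}\ \E_S\sum_Qw_S(Q)\,Q_{ii}
\ \overset{\text{(ii)}}{\ge}\ \E\,Q_{ii}-\tau.
\]
In (i) we pair $S$ with $S'$ and apply~\eqref{eq:triangle}. In (ii) we use that $0\le Q_{ii}\le1$ and that $p_S-w_S\ge0$ has total mass $\TV(p_S,p_{S'})\le\tau$.

Now $\Tr(QR_S)=\|QS\|_\F^2/(nk)$ is the mean square of the entries of $QS$. Its square root is at least their mean absolute value, so
\[
\E\sqrt{\Tr(QR_S)}\ge\frac1{nk}\sum_{i,j}\E|(QS)_{ij}|\ge\frac{\E\Tr Q}{n}-\tau\ge\frac12-\tau.
\]
For the last claim, $\Tr(QR_S)\le1$ always holds, so the left side is at most $0.65/8+0.35<\frac12-\frac1{15}$.
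\end{proof}

\subsection{Lower bound with classical measurements}\label{sec:classical}

\begin{theorem}[Classical measurements; {\cite[Theorem~2]{CMF26}}]\label{th:classical}
Let $n\ge1$ and $0<\eps\le1/4$. Suppose that a classical measurement on $N$ copies learns every passive $n$-mode Gaussian state with $\|\Sigma\|_\op\le\frac12+256\eps$ to trace distance $\eps$, with probability at least $2/3$. Then $N\ge10^{-9}\,n^3/\eps^2$.
\end{theorem}

\begin{proof}
Let $\cR$ be the set of real positive semidefinite $n\times n$ matrices of trace at most $1$, and put $\theta=256\eps$. For $R\in\cR$, let $\rho_R$ be the passive state with covariance matrix
\[
\Sigma_R=\big(\tfrac12I+\theta R\big)\oplus\big(\tfrac12I+\theta R\big).
\]
It satisfies the promise. Let $P_R$ be the distribution of the learner's estimate on input $\rho_R^{\otimes N}$.

\medskip\noindent\emph{Step 1: Close states have nearly the same empty modes.}
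For $R,\hat R\in\cR$ and any projection $Q$,
\begin{equation}\label{eq:A}
Q\hat R=0\ \text{ and }\ \Dtr(\rho_R,\rho_{\hat R})\le2\eps\quad\Longrightarrow\quad\Tr(QR)\le\tfrac1{64}.\tag{A}
\end{equation}
Indeed, by~\eqref{eq:vac}, $\rho_{\hat R}$ passes the vacuum test on $Q$ with certainty, while $\rho_R$ passes with probability at most $1/(1+\theta\Tr(QR))$. The two probabilities differ by at most $2\eps$. Hence $\theta\Tr(QR)\le2\eps/(1-2\eps)\le4\eps$.

\medskip\noindent\emph{Step 2: The estimate depends weakly on $R$.}
A Wigner sample of $\rho_R$ consists of two independent samples of $\cN(0,\frac12I+\theta R)$. By~\eqref{eq:sim}, and by~\eqref{eq:pinsker} with $M=2N$ and $c=\frac12$, the following holds for all $R,R'\in\cR$ with $L=\theta^2$:
\begin{equation}\label{eq:B}
\TV(P_R,P_{R'})^2\le NL\,\|R-R'\|_\F^2.\tag{B}
\end{equation}

\medskip\noindent\emph{Step 3: Flip one sign.}
Let $n\ge2$ and run the learner on $\rho_{R_S}$. Let $\hat S$ be the sign matrix whose state is closest to the estimate, with ties broken in a fixed order. Let $Q$ project onto the orthogonal complement of the columns of $\hat S$. Then $QR_{\hat S}=0$, and $Q$ has rank at least $n-k\ge n/2$. Call its distribution $p_S$.

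With probability at least $2/3$ the estimate is $\eps$-accurate. In that case $\Dtr(\rho_{R_S},\rho_{R_{\hat S}})\le2\eps$, and~\eqref{eq:A} gives $\Tr(QR_S)\le1/64$. By Lemma~\ref{le:flip}, some neighbors $S,S'$ have $\TV(p_S,p_{S'})\ge1/15$. Since $Q$ is a function of the estimate, \eqref{eq:B} and~\eqref{eq:neighbors} give
\begin{equation}\label{eq:final}
\frac1{15^2}\le NL\cdot\frac{48}{n^3},\qquad\text{that is,}\qquad N\ge\frac{n^3}{10800\,L}.
\end{equation}
For $n=1$, \eqref{eq:A} with $Q=R=1$ and $\hat R=0$ shows that $\Dtr(\rho_1,\rho_0)>2\eps$. So $\TV(P_1,P_0)\ge1/3$, and~\eqref{eq:B} again gives~\eqref{eq:final}. Substituting $L=(256\eps)^2$ proves the theorem.
\end{proof}

\subsection{Lower bounds with other measurements}\label{sec:other}

Step 3 uses only~\eqref{eq:A} and~\eqref{eq:B}. To treat another class of measurements, it is therefore enough to choose a family $R\mapsto\rho_R$ and check these two properties.

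\begin{theorem}[Arbitrary measurements]\label{th:any}
Let $n\ge1$ and $0<\eps\le1/12$. With any measurement, learning a zero-mean $n$-mode Gaussian state with $\|\Sigma\|_\op=O(1)$ to trace distance $\eps$, with probability at least $2/3$, takes $N=\Omega(n^2/\eps^2)$ copies. This remains true if the state is promised to be pure, and also if it is promised to be passive. For $\eps<1/200$, the same bound holds for learning the Wigner distribution of a pure Gaussian state to total variation distance $\eps$.
\end{theorem}

\begin{proof}[Proof sketch]
For pure states, take position covariance $\frac12(I+\theta\sqrt nR)$. For passive states, add $1/n$ thermal photons per mode to the family of Theorem~\ref{th:classical}. In both cases~\eqref{eq:A} holds with $\theta=\Theta(\eps)$, and~\eqref{eq:B} holds for every measurement with $L=O(n\eps^2)$. The full proofs are in Apps.~\ref{app:pure} and~\ref{app:passive}.
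\end{proof}

\begin{theorem}[Heterodyne measurements]\label{th:het}
Let $n\ge1$, $\bar E\ge1$ and $0<\eps\le1/200$. With heterodyne detection, learning a zero-mean $n$-mode Gaussian state with $\|\Sigma\|_\op\le\bar E$ to trace distance $\eps$, with probability at least $2/3$, takes $N=\Omega(\bar E^2n^3/\eps^2)$ copies.
\end{theorem}

\begin{proof}[Proof sketch]
Add $\theta R$ to the momentum block only, and then squeeze that block. Squeezing preserves~\eqref{eq:A}, while the heterodyne noise reduces $L$ to $O(\eps^2/\bar E^2)$. The full proof is in App.~\ref{app:het}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Prior works and context}

The closest work is~\cite{CMF26}, and the physical ideas above come from there. These are the use of weak thermal light in an unknown subspace of modes, the vacuum test, and the reduction to Wigner samples through~\cite{ME12}. The three families in the appendix are also adapted from that paper.

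What changes is the statistical argument. The proof in~\cite{CMF26} needs all pairs among $2^{\Omega(n^2)}$ states to be far apart. This is supplied by~\cite[Lemma~6.4]{ABH20}, which rests on a tail bound of order $2^{-\Omega(n^2)}$ for random subspaces. Our states need not be far apart, and many of them coincide, since permuting the columns of $S$ leaves $R_S$ unchanged. We never recover $S$. We use only that a good estimate reveals $n/2$ nearly empty modes.

Averaging two-point comparisons over the edges of a hypercube is Assouad's idea~\cite{Ass83,Yu97}, and Lemma~\ref{le:flip} is an argument of that type. Cai, Zhang and Zhou~\cite{CZZ10} used the method for covariance estimation. The difficulty with trace-norm losses is that they do not split over coordinates. Ma and Wu~\cite{MW13} handle such losses through volume ratios. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY25} do apply Assouad's method to finite-dimensional tomography in trace distance. They perturb the state linearly in the signs, and they need an operator-norm bound for random matrices to compare trace distance with Hamming distance. The Gram matrix $R_S$ removes this need. It is positive with unit trace for \emph{every} $S$, and the loss $\Tr(QR_S)$ is a sum of squares of linear forms in $S$. This loss is also at most $1$, so the success probability needs no amplification.

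Several later papers extend~\cite{CMF26}. The sharp rate for pure states is~\cite[Theorem~5.2]{CFG26}. Pan, Zhang, Chen and Preskill~\cite{PZCP26} extend the heterodyne bound to all non-adaptive single-copy Gaussian measurements for $n\ge2$, again using a packing and Fano's inequality. Chen, Mele, Mele and Preskill~\cite{CMMP26} and Rubin~\cite{Rub26} prove cubic bounds for arbitrary single-copy measurements. Their arguments for adaptive bosonic protocols use posterior anti-concentration, or reductions to finite-dimensional lower bounds such as~\cite{KLMR26}. That class of measurements neither contains nor is contained in the class of Theorem~\ref{th:classical}, and we do not reprove those results.

\subsection{Open problems}

\paragraph{Single-copy non-Gaussian measurements.}
The proof of Lemma~\ref{le:flip} still works if $\tau$ is the average over neighbors instead of the maximum. Can this average be bounded directly for adaptive single-copy protocols? That would give a similarly short proof of the cubic bound in~\cite{CMMP26}.

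\paragraph{Gaussian channels.}
The state $\rho_R$ in Theorem~\ref{th:classical} is the vacuum after a random displacement with covariance $\theta R\oplus\theta R$. Does the same family give sharp lower bounds for learning such channels with energy-constrained probes?

\appendix
\section{Proofs of the remaining lower bounds}\label{app}

Nothing in this appendix is needed for Theorem~\ref{th:classical}.

\subsection{A common final step}

Call $R\in\cR$ \emph{flat} if $\|R\|_\F\le16/\sqrt n$.

\begin{proposition}\label{pr:template}
Let $(\rho_R)_{R\in\cR}$ be a family of states satisfying~\eqref{eq:A}. Suppose that an $N$-copy learner satisfies~\eqref{eq:B} for some $L>0$, and that it is $\eps$-accurate with probability at least $2/3$ on $\rho_R$ for every flat $R$. Then $N\ge n^3/(10800L)$. The same holds if another metric replaces $\Dtr$ both in the learning task and in~\eqref{eq:A}.
\end{proposition}

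\begin{proof}
For $n=1$ every $R\in\cR$ is flat. For $n\ge2$ and uniform $S$, two distinct columns have expected squared inner product $n$. Hence
\[
\E\|R_S\|_\F^2=\frac{kn^2+k(k-1)n}{n^2k^2}\le\frac1k+\frac1n\le\frac4n.
\]
By Markov's inequality, $R_S$ is flat with probability at least $63/64$. So the learner succeeds with overall probability at least $\frac23\cdot\frac{63}{64}>0.65$, which is enough for Lemma~\ref{le:flip}. Step 3 in the proof of Theorem~\ref{th:classical} now applies unchanged.
\end{proof}

\subsection{Pure states and arbitrary measurements}\label{app:pure}

Let $\theta=576\eps$ and $C_R=I+\theta\sqrt nR$, and let $g_R$ be the density of $\cN(0,\frac12C_R)$. Let $\rho_R$ be the pure Gaussian state with wave function $\sqrt{g_R}$. Its covariance matrix is $\frac12(C_R\oplus C_R^{-1})$, which has norm at most $\frac12+8\theta=O(1)$ when $R$ is flat. Two such states have overlap
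\[
\beta(R,R')=\int\sqrt{g_Rg_{R'}},\qquad\text{and}\qquad\Dtr\big(\rho_R^{\otimes N},\rho_{R'}^{\otimes N}\big)^2=1-\beta(R,R')^{2N}.
\]

\paragraph{Property~\eqref{eq:A}.}
Let $Q\hat R=0$, and let $\lambda_i\ge0$ be the eigenvalues of $\theta\sqrt n\,QRQ$ on the range of $Q$. In a suitable basis of that range, the marginals of $g_{\hat R}$ and $g_R$ are
\begin{equation}\label{eq:marginals}
\cN\big(0,\tfrac12I\big)\qquad\text{and}\qquad\cN\big(0,\tfrac12\,\mathrm{diag}(1+\lambda_i)\big).
\end{equation}
By Cauchy--Schwarz, passing to marginals can only increase $\int\sqrt{g_Rg_{\hat R}}$. Evaluating the one-dimensional Gaussian integrals gives
\[
\beta(R,\hat R)^{-4}\ge\prod_i\frac{(2+\lambda_i)^2}{4(1+\lambda_i)}\ge1+\sum_i\frac{\lambda_i^2}{4(1+\lambda_i)}.
\]
If $\Dtr(\rho_R,\rho_{\hat R})\le2\eps$, the left side is at most $(1-4\eps^2)^{-2}\le1+9\eps^2$. Since $9\eps^2<1/8$, every $\lambda_i$ is less than $1$, and so $\sum_i\lambda_i^2\le72\eps^2$. Therefore
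\begin{equation}\label{eq:pureA}
\theta\Tr(QR)=\frac1{\sqrt n}\sum_i\lambda_i\le\Big(\sum_i\lambda_i^2\Big)^{1/2}\le9\eps=\frac\theta{64}.
\end{equation}

\paragraph{Property~\eqref{eq:B}.}
Write $\beta=\beta(R,R')$. Jensen's inequality gives $-2\log\beta\le\KL(g_R\|g_{R'})$. By~\eqref{eq:kl}, every measurement satisfies
\[
\TV(P_R,P_{R'})^2\le1-\beta^{2N}\le-2N\log\beta\le\tfrac12Nn\theta^2\|R-R'\|_\F^2.
\]
Proposition~\ref{pr:template} with $L=n\theta^2/2$ gives $N=\Omega(n^2/\eps^2)$.

\paragraph{Wigner distributions.}
For this variant only, we use the following result of Devroye, Mehrabian and Reddad~\cite[Theorem~1.1]{DMR18}. If $C,C'$ are positive definite and $\lambda_i$ are the eigenvalues of $C^{-1}C'-I$, then
\[
\TV\big(\cN(0,C),\cN(0,C')\big)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\}.
\]
Take the same family with $\theta=12800\eps$ and $\eps<1/200$. The distributions in~\eqref{eq:marginals} are also marginals of the two Wigner functions. So if the Wigner functions are within total variation distance $2\eps$, then $(\sum_i\lambda_i^2)^{1/2}\le200\eps=\theta/64$. As in~\eqref{eq:pureA}, this proves~\eqref{eq:A} for this metric. The proof of~\eqref{eq:B} is unchanged, so again $N=\Omega(n^2/\eps^2)$.

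\subsection{Passive states and arbitrary measurements}\label{app:passive}

Let $\theta=1536\eps$ and $A_R=\frac1nI+\theta R$. Let $\rho_R$ be the passive state with covariance matrix $(\frac12I+A_R)\oplus(\frac12I+A_R)$, which has norm at most $\frac32+\theta=O(1)$.

\paragraph{Property~\eqref{eq:A}.}
Let $Q\hat R=0$. By~\eqref{eq:vac}, $\rho_{\hat R}$ passes the vacuum test on $Q$ with probability $v=(1+\frac1n)^{-\Tr Q}\ge\frac13$. The state $\rho_R$ passes with probability
\[
v\,\det\Big(I+\frac{n\theta}{n+1}QRQ\Big)^{-1}\le\frac v{1+y},\qquad y=\tfrac12\theta\Tr(QR).
\]
If the trace distance is at most $2\eps$, then $y/(1+y)\le6\eps\le\frac12$. Hence $y\le12\eps$, which says that $\Tr(QR)\le1/64$.

\paragraph{Property~\eqref{eq:B}.}
Put $h(x)=\log(1+1/x)=\int_0^1(x+s)^{-1}ds$. A thermal mode with mean photon number $x$ is proportional to $e^{-h(x)\hat a^\dagger\hat a}$. Diagonalizing $A_R$ therefore shows that
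\[
\rho_R\propto\exp\Big(-\sum_{i,j}h(A_R)_{ij}\,\hat a_i^\dagger\hat a_j\Big),\qquad\Tr\big(\rho_R\,\hat a_i^\dagger\hat a_j\big)=(A_R)_{ij}.
\]
Write $\Delta=\theta(R-R')$. As in~\cite{FRS24,CMF26}, the normalizing constants cancel in the symmetrized quantum relative entropy:
\begin{align*}
D(\rho_R\|\rho_{R'})+D(\rho_{R'}\|\rho_R)&=\Tr\big[\Delta\,(h(A_{R'})-h(A_R))\big]\\
&=\int_0^1\Tr\big[\Delta(A_{R'}+sI)^{-1}\Delta(A_R+sI)^{-1}\big]\,ds\\
&\le\|\Delta\|_\F^2\int_0^1\frac{ds}{(s+1/n)^2}\le n\|\Delta\|_\F^2.
\end{align*}
Relative entropy is additive over copies, and the quantum Pinsker inequality states that $2\Dtr^2\le D$. So~\eqref{eq:B} holds for every measurement with $L=n\theta^2/4$. Proposition~\ref{pr:template} completes the proof of Theorem~\ref{th:any}.\qed

\subsection{Heterodyne measurements}\label{app:het}

Let $\theta=300\eps\le\frac32$, and let $\rho_R$ have covariance matrix
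\[
\Sigma_R=\bar EI\ \oplus\ \frac1{2\bar E}\big(\tfrac12I+\theta R\big).
\]
The second block has norm at most $1/\bar E\le\bar E$, so the promise holds.

\paragraph{Property~\eqref{eq:A}.}
A squeezing unitary that does not depend on $R$ takes $\Sigma_R$ to $\frac12I\oplus(\frac12I+\theta R)$. Apply it, and then apply the vacuum test on $Q$. Under the hypotheses of~\eqref{eq:A}, formula~\eqref{eq:vac} gives $1-2\eps\le(1+\theta\Tr(QR))^{-1/2}$. Hence $\theta\Tr(QR)\le(1-2\eps)^{-2}-1\le4.1\eps\le\theta/64$.

\paragraph{Property~\eqref{eq:B}.}
The position and momentum halves of a heterodyne outcome are independent, and only the momentum half depends on $R$. Its covariance matrix is at least $\frac12I$, and the covariance matrices for $R$ and $R'$ differ by $\theta(R-R')/(2\bar E)$. By~\eqref{eq:pinsker} with $M=N$, we may take $L=\theta^2/(8\bar E^2)$. Proposition~\ref{pr:template} proves Theorem~\ref{th:het}.\qed

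\end{document}
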